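# BORROWING CONSTRAINTS AND RISK TAKING: A COMPARISON PRINCIPLE FOR THE INFINITELY LIVED CONSUMER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study an infinitely lived agent with time-additive utility whose investment opportunities are convex, are driven by Brownian motion, and change over time only through his wealth. For every differentiable, strictly concave Inada utility with finite value, we prove that a loss of opportunities at some wealth levels weakly lowers the certainty equivalent of his income at all wealth levels. In the one-stock Merton market, a tighter concave borrowing limit therefore weakly reduces stock holdings everywhere, whether or not it binds.

Time additivity cannot be dropped. For an Epstein–Zin agent who faces an affine limit and chooses among plans of the order of his wealth, we find the exact condition under which he always invests less than the Merton amount. It holds in every well-posed market with a non-negative interest rate if and only if his risk aversion is at most the larger of one and the inverse of his elasticity of intertemporal substitution.

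## I. INTRODUCTION

In this paper, we ask whether a constraint that may bind tomorrow makes an investor take less risk today. We show that it does for a consumer with any time-additive Inada utility in a stationary convex diffusion model. We also locate the point at which the conclusion fails for Epstein–Zin preferences.

The question comes from Vila and Zariphopoulou (1994, 1997), henceforth VZ. They add the limit $X\le k(W+L)$ on stock holdings to the problem of Merton (1971). When relative risk aversion is a constant $A$, they prove that the agent invests less than the Merton amount even where the limit is slack. Their argument uses the closed form of the solution in the unconstrained region.

There are good reasons to doubt that this is a general law. Grossman and Vila (1992) study an agent who cares only about final wealth. He becomes more conservative when $A<1$, but *less* conservative when $A>1$. In discrete time, Gollier, Lindsey and Zeckhauser (1997) find that future flexibility raises the demand for the risky asset when $A<1$, and that counterexamples exist whenever $A>1$ (see also Gollier (2005)).

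Other work on borrowing limits has concentrated on the smoothness of the value function and the location of the constrained region (Zariphopoulou (1994), Tian and Zhu (2020, 2022), Tian, Tian, Zhou and Zhu (2025)). Comparative statics for general utility were obtained by Borell (2007) and Xia (2011), who vary wealth or preferences in a fixed frictionless market. To our knowledge, the effect of a change in the constraint has not been signed for general utility in this model.

Our main result concerns *certainty-equivalent income*: the expected income from the optimal portfolio, less the Arrow–Pratt premium for its risk. Theorem 2.2 states that this quantity weakly falls at every wealth level when opportunities shrink or when the utility function becomes more risk averse. It falls strictly everywhere unless the policies do not change at all. We assume an infinite horizon, convex opportunities that depend only on wealth, and a finite value. The model allows several assets, margin rules, a higher rate for borrowing, holding costs and unhedgeable risk.

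In the second part of the paper we return to one stock. Investment is monotone in any concave borrowing limit. For the limit $k(W+L)$ with $k,L>0$, the unconstrained region is a single interval whenever relative risk aversion is non-increasing. VZ prove this for constant relative risk aversion under a restriction on the parameters, which we remove.

In the third part we separate risk aversion $A$ from the elasticity of intertemporal substitution $1/S$. Let $\beta$ be the discount rate, $r\ge0$ the interest rate and $\gamma$ half the squared Sharpe ratio. Suppose the Merton rule violates the limit $k(W+L)$ at high wealth. Among plans of the order of wealth, the optimal one always invests less than the Merton amount if and only if
$$A\beta\ \ge\ (A-S)(r+\gamma/A).\tag{1.1}$$
For $S=A$ this is automatic, as in VZ. For $S=1$ and $\beta\downarrow0$ it becomes $A\le1$, the dividing line of Grossman and Vila.

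Section II describes the model and states the comparison principle, which is proved in Section III. Section IV treats borrowing limits and Section V recursive preferences. Section VI gives two applications, and Section VII concludes.

## II. THE MODEL

### 2.1. The Consumption-Portfolio Problem

Let $b$ be a $d$-dimensional Brownian motion. The agent holds a portfolio $X_t\in\mathbb R^n$ and consumes at rate $C_t\ge0$. His wealth obeys
$$dW_t=\big(m(W_t,X_t)-C_t\big)dt+(\Sigma X_t+W_t\eta)\cdot db_t,\qquad W_0=w,\tag{2.1}$$
where $\Sigma$ is a $d\times n$ matrix and $\eta\in\mathbb R^d$. A plan is *admissible* if

- it is progressively measurable in the Brownian filtration;
- $|X|^2$, $C$ and $|m(W,X)|$ are locally integrable in time;
- $W_t\ge0$ and $X_t\in K(W_t)$.

We assume the following.

**(A1)** $0\in K(w)$ for all $w\ge0$, and $\{(w,X):w\ge0,\ X\in K(w)\}$ is closed and convex.

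**(A2)** $m$ is finite and concave on $\mathbb R\times\mathbb R^n$, $y:=m(0,0)\ge0$, and for some $\ell\ge0$ we have $m(w,0)\ge-\ell w$ for all $w\ge0$.

**(A3)** $\Sigma$ has rank $n$. Either $\eta$ is outside the range of $\Sigma$, or $\eta=0$ and for each $w>0$ some $X\in K(w)$ has $m(w,X)>m(w,0)$.

**(A4)** The utility $u$ is $C^1$ and strictly concave on $(0,\infty)$, with $u'(0+)=\infty$ and $u'(\infty)=0$. We set $u(0)=u(0+)$.

The model of VZ has $m=rw+\mu X$, $\Sigma=\sigma$, $\eta=0$ and $K(w)=(-\infty,k(w+L)]$. A borrowing spread or a holding cost is a convex function subtracted from $m$.

Take a supporting plane of $m$ at the origin and enlarge $\ell$ if necessary. Since $\Sigma$ has rank $n$, there is $\theta\in\mathbb R^d$ with
$$m(w,X)\le y+\ell w+\theta\cdot(\Sigma X+w\eta),\qquad w\ge0.\tag{2.2}$$

### 2.2. The Value Function

Given $\beta>0$, let
$$J(w)=\sup\ \mathbb E\int_0^\infty e^{-\beta t}u(C_t)\,dt,$$
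the supremum being over admissible plans. A plan whose utility has a non-integrable negative part is worth $-\infty$. Our last assumption is

**(A5)** $J$ is finite on $(0,\infty)$.

*Lemma 2.1: $J$ is concave and strictly increasing, and $\beta J(\infty)=u(\infty)$.*

*Proof:* By (A1) and (A2), a convex combination of plans is admissible once the surplus drift is consumed. Hence $J$ is concave.

The same assumptions give $K(w)\subset K(w+h)$ and $m(w+h,X)\ge m(w,X)-\ell h$ for $h\ge0$. Let $dZ=-(\ell+1)Z\,dt+Z\eta\cdot db$ with $Z_0=1$. If $(W,X,C)$ is admissible from $w$, then $(W+hZ,X)$ finances consumption of at least $C+hZ$ from $w+h$. So $J$ is non-decreasing, and monotone convergence as $h\to\infty$ gives $\beta J(\infty)=u(\infty)$.

If $J$ were not strictly increasing, we would have $\beta J(w)=u(\infty)<\infty$ for some $w$. Consumption would then tend to infinity in measure along a maximizing sequence. But let $Q$ make $b_t+\theta t$ a Brownian motion on $[0,1]$. By (2.2), every plan satisfies $\mathbb E^Q\int_0^1C_t\,dt\le e^\ell(w+y)$, a contradiction. ■

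### 2.3. The Bellman Equation and the Comparison Principle

For $w\ge0$ and $a>0$, consider the mean-variance problem
$$G(w,a)=\max_{X\in K(w)}\Big[m(w,X)-\frac a2|\Sigma X+w\eta|^2\Big].\tag{2.3}$$
It has a unique maximizer $\hat X(w,a)$. By (A1) the correspondence $K$ is closed and lower semicontinuous, so $G$ and $\hat X$ are continuous.

The function $G(w,\cdot)$ is convex with derivative $-v$, where $v(w,a)=\frac12|\Sigma\hat X+w\eta|^2$. Thus $v$ is non-increasing in $a$. By (A3), $v>0$ for $w>0$, so $G(w,\cdot)$ is strictly decreasing. From (2.2),
$$m(w,0)-\frac a2w^2|\eta|^2\ \le\ G(w,a)\ \le\ y+\ell w+\frac{|\theta|^2}{2a}.\tag{2.4}$$
We write $\tilde u(p)=\max_{c\ge0}[u(c)-cp]$.

*Theorem 2.1: Under (A1)–(A5), $J\in C^2(0,\infty)$ and $J'>0>J''$. With $a=-J''/J'$ and $g(w)=G(w,a(w))$,*
$$\beta J=\tilde u(J')+J'g.\tag{2.5}$$
*If $J'(0+)<\infty$, then $g(0+)\le y$.*

*Proof:* See Appendix A. ■

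With one stock, smoothness is due to VZ and Zariphopoulou (1994). Strulovici and Szydlowski (2015) treat uniformly non-degenerate problems. We give a direct proof because these results do not cover (2.1).

The *policy functions* are the unique maximizers in (2.5):
$$C^*(w)=(u')^{-1}(J'(w)),\qquad X^*(w)=\hat X(w,a(w)).$$
By Itô's formula, any optimal plan follows them while wealth is positive. VZ prove that they are optimal in their model. Our results are statements about these functions and do not use the existence of an optimal plan.

We call $g$ the *certainty-equivalent income*. Equation (2.5) shows that $g$ is $C^1$, and differentiation gives
$$g'=\beta+a\,(g-C^*).\tag{2.6}$$
Neither $K$ nor $m$ appears in (2.6). This is why all the frictions can be handled together.

Now take two agents who satisfy (A1)–(A5) with the same $\beta$, $\Sigma$ and $\eta$. Agent 1 has fewer opportunities, and is at least as risk averse in the sense of Pratt (1964):
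$$K_1(w)\subset K_2(w),\qquad m_1(w,X)\le m_2(w,X)\ \text{ for }X\in K_1(w),\qquad \chi:=u_1'/u_2'\ \text{ is non-increasing}.\tag{2.7}$$
The leading case is $u_1=u_2$. The following theorem is our main result.

*Theorem 2.2 (Comparison principle): Under (2.7), $g_1\le g_2$ on $(0,\infty)$. The inequality is strict at every $w>0$ unless the two agents have identical policy functions.*

*Corollary 2.3: Suppose that at wealth $w$ the portfolio of agent 2 is available to agent 1 on the same terms, that is, $X_2^*\in K_1(w)$ and $m_1(w,X_2^*)=m_2(w,X_2^*)$. Then $a_1(w)\ge a_2(w)$, strictly unless the policy functions are identical. The portfolio of agent 1 has no larger variance and no larger mean than that of agent 2.*

*Proof:* The hypothesis gives $\hat X_1(w,a_2)=X_2^*$ and
$$G_1(w,a_2)=g_2\ge g_1=G_1(w,a_1).$$
Hence $a_1\ge a_2$, strictly if $g_1<g_2$, and the half-variances satisfy $v_1\le v_2$. Finally, $m_1(w,X_1^*)-a_2v_1\le m_2(w,X_2^*)-a_2v_2$, which orders the means. ■

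## III. PROOF OF THE COMPARISON PRINCIPLE

We first explain the idea. It is easy to order the levels of the two value functions, but $g$ depends on second derivatives. We show that wherever $g_1>g_2$, the ordering of levels forces the gap, measured in utility, to widen in one direction. The gap must then persist to zero wealth or to infinite wealth, and it can do neither.

Write
$$p_i=J_i',\qquad c_i=C_i^*,\qquad \Delta=g_1-g_2,\qquad s=g_2-c_2.$$
From (2.5),
$$\beta J_2=u_2(c_2)+p_2s,\qquad \beta J_1\ge u_1(c_2)+p_1(\Delta+s).\tag{3.1}$$

*Lemma 3.1: For all $c>0$ and $w>0$,*
$$\beta J_1(w)\le u_1(c)+\chi(c)\big[\beta J_2(w)-u_2(c)\big].\tag{3.2}$$
*Moreover,*
$$p_1\Delta\le\big[u_1'(c_2)-u_1'(c_1)\big]s,\tag{3.3}$$
$$(p_1\Delta)'=-p_1\big[a_1(c_1-c_2)+(a_2-a_1)s\big].\tag{3.4}$$

*Proof:* Since $\chi$ is non-increasing, $u_1(\cdot)\le u_1(c)+\chi(c)[u_2(\cdot)-u_2(c)]$. Agent 2 can copy any plan of agent 1 and consume $m_2-m_1$ in addition. This proves (3.2).

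Take $c=c_2(w)$ in (3.2). By (3.1), its right side equals $u_1(c_2)+u_1'(c_2)s$, and (3.3) follows from the inequality in (3.1).

Finally, (2.6) gives $\Delta'=a_1(\Delta+s+c_2-c_1)-a_2s$. Since $p_1'=-a_1p_1$, we obtain (3.4). ■

The next lemma describes a single agent near zero wealth.

*Lemma 3.2: If $J(0+)>-\infty$, then*
$$\text{(i)}\ \ \liminf_{w\downarrow0}\,J'(w)\big(g(w)-y\big)\le0,\qquad\qquad\text{(ii)}\ \ \limsup_{w\downarrow0}\,g(w)\ge y.$$

*Proof:* The function $p=J'$ is integrable at zero.

(i) If $p(0+)<\infty$, use Theorem 2.1. Suppose $p(0+)=\infty$. By (2.4),
$$p(g-y)\le\ell wp+\frac{|\theta|^2}{2}\,\frac pa,$$
and $wp\le J(w)-J(0+)\to0$. If $p/a\ge\varepsilon>0$ near zero, then $(1/p)'=a/p\le1/\varepsilon$. This gives $p\ge\varepsilon/w$, which is not integrable. Hence $\liminf p/a=0$.

(ii) If $aw^2\ge\varepsilon>0$ near zero, then $a\ge1/w$ for small $w$, and again $p$ is not integrable. Hence $\liminf aw^2=0$, and the lower bound in (2.4) applies. ■

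*Proof of Theorem 2.2:* Suppose that $\{\Delta>0\}$ has a component $I=(w_-,w_+)$. On $I$,
$$G_2(w,a_1)\ge g_1>g_2=G_2(w,a_2).$$
Thus $a_1<a_2$, and $\rho=p_1/p_2$ is increasing on $I$. Fix $w_0\in I$ and put $\rho_0=\rho(w_0)$ and $\chi_0=\chi(c_2(w_0))$. Then
$$J_1(w)-J_1(w_0)\ge\rho_0\big[J_2(w)-J_2(w_0)\big],\qquad w\in I.\tag{3.5}$$
Combining this with (3.2) at $c=c_2(w_0)$, we find that
$$(\chi_0-\rho_0)J_2\ \text{ is bounded below on }I.\tag{3.6}$$
By (3.3), $(c_1-c_2)s>0$ on $I$, so $s$ has a constant sign there. Also, $\chi_0-\rho_0=[u_1'(c_2)-u_1'(c_1)]/p_2$ has the sign of $c_1-c_2$.

*Case 1: $s>0$ and $c_1>c_2$ on $I$.* By (3.4) the positive function $p_1\Delta$ is decreasing on $I$. It cannot vanish at $w_-$, so $w_-=0$.

Since $\chi_0>\rho_0$, (3.6) shows that $J_2(0+)$ is finite. By (3.5), so is $J_1(0+)$. Equation (2.6) makes $g_2$ increasing on $I$, and Lemma 3.2(ii) then gives $g_2\ge y_2\ge y_1$ on $I$. Therefore
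$$p_1(g_1-y_1)\ge p_1\Delta\ge(p_1\Delta)(w_0)>0\qquad\text{on }(0,w_0).$$
This contradicts Lemma 3.2(i).

*Case 2: $s<0$ and $c_1<c_2$ on $I$.* Now $p_1\Delta$ is increasing, so $w_+=\infty$. Since $\chi_0<\rho_0$, (3.6) shows that $J_2$ is bounded above. By (3.2), so is $J_1$.

Let $w\to\infty$ in (3.5) and use Lemma 2.1. With all functions of wealth evaluated at $w_0$,
$$u_1(\infty)-\beta J_1\ge\rho_0\big[u_2(\infty)-\beta J_2\big].$$
Since $\chi\le\chi_0<\rho_0$ on $[c_2,\infty)$, we also have
$$u_1(\infty)-u_1(c_2)\le\rho_0\big[u_2(\infty)-u_2(c_2)\big].$$
Subtraction gives $\beta J_1-u_1(c_2)\le\rho_0[\beta J_2-u_2(c_2)]=p_1s$. By (3.1), $\Delta(w_0)\le0$, a contradiction.

We have shown that $\Delta\le0$. Suppose now that $\Delta(w_0)=0$. At $w_0$ we have $a_1\le a_2$ as above, and $(c_1-c_2)s\ge0$ by (3.3). The bracket in (3.4) vanishes there because $w_0$ is a maximum of $p_1\Delta$. Multiplying the bracket by $c_1-c_2$ shows that $c_1(w_0)=c_2(w_0)$.

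Apply an increasing affine transformation to $u_1$ so that it is tangent to $u_2$ at this consumption level. This changes neither $g_1$ nor the policies. Now $u_1\le u_2$, so $\delta=J_2-J_1\ge0$, and $\delta(w_0)=0$ by (2.5).

Insert the policy of agent 1 into the Bellman equation of agent 2, and subtract that of agent 1:
$$\beta\delta\ge v_1\delta''+\big(m_1(w,X_1^*)-c_1\big)\delta'.$$
The coefficients are continuous and $v_1>0$. The strong maximum principle gives $\delta\equiv0$. The policy of agent 1 therefore attains the maximum in the equation of agent 2, and that maximizer is unique. ■

## IV. BORROWING LIMITS WITH GENERAL UTILITY

We now take one stock:
$$m=y+rw+\mu X,\qquad\Sigma=\sigma,\qquad\eta=0,\qquad X\le\bar X(w),$$
with $y,r\ge0$ and $\mu,\sigma>0$. The limit $\bar X$ is either identically $+\infty$, or is continuous and concave on $[0,\infty)$ and positive on $(0,\infty)$. We maintain (A4) and (A5) for each problem considered. Then
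$$X^*=\min\Big\{\bar X,\ \frac{\mu}{\sigma^2a}\Big\}.\tag{4.1}$$

*Proposition 4.1: Let $\bar X_1\le\bar X_2$, and let $u_1$ be at least as risk averse as $u_2$. Then $X_1^*\le X_2^*$ on $(0,\infty)$. If $X_2^*$ exceeds $\bar X_1$ at some wealth level, then $X_1^*(w)<X_2^*(w)$ at every $w$ where $X_2^*(w)<\bar X_2(w)$.*

*Proof:* Where $X_2^*>\bar X_1$, both claims are immediate. Elsewhere Corollary 2.3 gives $a_1\ge a_2$. The inequality is strict under the additional hypothesis, because the policies then differ. Now apply (4.1). ■

*Remark 4.1:* Take $u_1=u_2$ and $\bar X_2\equiv\infty$, and let $X^\infty$ be the unconstrained policy. If $X^\infty$ violates the limit anywhere, then $X^*<X^\infty$ everywhere. The myopic rule $\min\{\bar X,X^\infty\}$ can therefore be optimal only if the limit is never violated or always binds. This extends Proposition 4.3 of VZ (1994) to all utilities and all concave limits. By contrast, Bayraktar and Young (2007) find myopic behavior when the objective is to minimize the probability of ruin.

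We next locate the constrained domain. Recall that $\gamma=\mu^2/(2\sigma^2)$.

*Proposition 4.2: Let $y=0$ and $\bar X(w)=k(w+L)$ with $k,L>0$. Suppose that $u\in C^2$, $u''<0$, and $A(c)=-cu''(c)/u'(c)$ is non-increasing. Then $R=1/[(w+L)a]$ is strictly increasing, with $R(0+)=0$. Hence there is $W^*\in(0,\infty]$ such that the limit is slack on $(0,W^*)$ and strictly binding on $(W^*,\infty)$. The threshold is finite if $A(\infty)<\mu/(k\sigma^2)$.*

*Proof:* See Appendix B. ■

Proposition 4.4 of VZ (1994) obtains a single threshold when $A$ is constant and $\beta+\gamma>r+k\mu/2$. The threshold results of Tian and Zhu (2020, 2022) and Tian et al. (2025) concern a constant limit.

## V. THE EPSTEIN–ZIN CASE

In this section we show that Proposition 4.1 depends on time additivity. We keep the market of Section IV with $y=0$, and impose $0\le X\le k(W+L)$.

Preferences are those of Epstein and Zin (1989) and Duffie and Epstein (1992), with risk aversion $A>0$, elasticity of substitution $1/S>0$ and discount rate $\beta>0$. Let $U(\xi)=(\xi^{1-S}-1)/(1-S)$, or $\log\xi$ if $S=1$. A utility process, in consumption units, is a positive Itô process $V$ with
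$$d\log V_t=-\Big[\beta U(C_t/V_t)+\frac{1-A}2Z_t^2\Big]dt+Z_t\,db_t.\tag{5.1}$$

Over an infinite horizon, (5.1) needs a side condition (see Herdegen, Hobson and Jerome (2023)). We call a plan *regular* if $X/W$ and $\log(C/W)$ are bounded and it has a utility process with $\log(V/W)$ bounded. The agent maximizes $V_0$ over regular plans.

Without the limit he would hold the Merton proportion $\pi^\infty=\mu/(A\sigma^2)$, whose certainty-equivalent return is $q^\infty=r+\gamma/A$. We assume
$$L>0,\qquad0<k<\pi^\infty,\qquad\beta>(1-S)q^\infty.\tag{5.2}$$
The last inequality is the usual well-posedness condition. It says that unconstrained consumption is positive.

*Theorem 5.1: Under (5.2) there is a unique optimal regular plan, and it has a feedback form $(C^*,X^*)$.*

*(i) If $A\beta\ge(A-S)q^\infty$, then $X^*(w)<\pi^\infty w$ for all $w>0$.*

*(ii) If $A\beta<(A-S)q^\infty$, then $X^*(w)>\pi^\infty w$ for all sufficiently small $w>0$.*

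*Proof:* See Appendix C. ■

*Corollary 5.2: The inequality $X^*(w)\le\pi^\infty w$ holds for all $w>0$, in every market with $r\ge0$ that satisfies (5.2), if and only if $A\le\max\{1,S\}$.*

*Proof:* Case (i) always holds when $A\le S$. If $S<A\le1$, then (5.2) gives $(A-S)q^\infty<\beta(A-S)/(1-S)\le A\beta$. If $A>\max\{1,S\}$, then $(A-S)/A>\max\{0,1-S\}$. We can then choose $q^\infty>0$ with $(1-S)q^\infty<\beta<(A-S)q^\infty/A$, which is case (ii). ■

The criterion does not involve $k$ or $L$. Case (ii) occurs for ordinary parameters, for instance $A=4$, $S=1$, $r=\beta=0.02$ and $\mu/\sigma=0.3$. It does not occur in the range $0<(1-A)/(1-S)<1$ studied by Tian et al. (2025).

## VI. APPLICATIONS TO GROWTH AND TO LABOR INCOME

### 6.1. The Average Return on Capital

VZ consider a Robinson Crusoe economy with one risky technology and power utility above a subsistence level. They show that a ban on negative riskless investment lowers the mean return on capital. The same holds for any number of technologies, any utility and any convex friction.

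*Proposition 6.1: Let $\eta=0$, $K_2\equiv\mathbb R^n$ and $m_2=rw+\mu\cdot X$. Suppose that (2.7) holds and $m_1(w,0)=rw$. Then $m_1(w,X_1^*)\le m_2(w,X_2^*)$ for every $w>0$, strictly unless the policy functions are identical.*

*Proof:* Let $e=m_1(w,X_1^*)-rw$. For $0\le\lambda\le1$ the portfolio $\lambda X_1^*$ is feasible and has excess mean at least $\lambda e$. Hence $\lambda e-a_1\lambda^2v_1\le e-a_1v_1$, and letting $\lambda\uparrow1$ gives $e\ge2a_1v_1$. Therefore
$$e/2\le g_1-rw\le g_2-rw=\mu\cdot X_2^*/2.\qquad■$$

Unlike Corollary 2.3, this applies also at wealth levels where the friction is active.

### 6.2. Uninsurable Labor Income

Let $d=2$, and let the stock be driven by the first component of $b$. The agent receives income $Y$, where $dY=Y(\mu_Y\,dt+\zeta\cdot db)$ and $\zeta_2\ne0$. He has constant relative risk aversion $A\ne1$. He faces $W\ge0$ and $X\le Y\bar X(W/Y)$, with $\bar X$ as in Section IV.

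As in Duffie, Fleming, Soner and Zariphopoulou (1997), divide wealth, consumption and investment by $Y$. Then change measure by the martingale factor of $Y^{1-A}$. The result is (2.1) with
$$m=1+(r-\mu_Y+A|\zeta|^2)w+(\mu-A\sigma\zeta_1)X,\qquad\Sigma=(\sigma,0)^\top,\qquad\eta=-\zeta,$$
and discount rate $\hat\beta=\beta-(1-A)(\mu_Y-A|\zeta|^2/2)$.

*Proposition 6.2: Suppose that $\hat\beta>0$ and $\mu>A\sigma\zeta_1$, and that the values under limits $\bar X_1\le\bar X_2$ are finite. Then stock holdings under $\bar X_1$ are no larger than under $\bar X_2$, at all positive levels of wealth and income.*

*Proof:* Here
$$X^*=\min\Big\{\bar X,\ \frac{\zeta_1}{\sigma}w+\frac{\mu-A\sigma\zeta_1}{\sigma^2a}\Big\}.$$
This is non-increasing in $a$, so the proof of Proposition 4.1 applies. ■

## VII. CONCLUDING REMARKS

The conservatism found by VZ owes nothing to power utility or to the form of their constraint. It comes from the identity (2.6), which is the same for all the frictions in our model. VZ close by observing that each market friction seems to need its own analysis. For the question of risk taking, one argument covers all stationary convex frictions of the form (2.1).

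The argument uses a single state variable, continuous paths and an infinite horizon. We make no claim for finite horizons, jumps or transaction costs. For recursive preferences we have compared a constrained agent only with an unconstrained one. We leave open whether $A\le\max\{1,S\}$ also orders investment under two arbitrary limits.

## APPENDIX A: Smoothness of the value function

This appendix proves Theorem 2.1. We use the dynamic programming principle in its usual form (see Fleming and Soner (2006)). For bounded stopping times $\tau$,
$$J(w)=\sup\mathbb E\Big[\int_0^\tau e^{-\beta t}u(C_t)dt+e^{-\beta\tau}J(W_\tau)\Big].$$
The inequality $\ge$ is needed only when $W_\tau$ lies in a compact subset of $(0,\infty)$. Continuation plans from a finite grid then suffice, because $J$ is continuous and a plan can be run from any larger wealth, as in Lemma 2.1.

*Lemma A.1: Let $\varphi$ be $C^2$, with $P=\varphi'(w_0)>0$ and $\varphi''(w_0)=-\alpha P<0$.*

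*(i) If $J-\varphi$ has a local minimum at $w_0>0$, then $\beta J(w_0)\ge\tilde u(P)+PG(w_0,\alpha)$.*

*(ii) If $J-\varphi$ has a local maximum at $w_0>0$, then $\beta J(w_0)\le\tilde u(P)+PG(w_0,\alpha)$. This also holds at $w_0=0$ if $J(0+)$ is finite and is used in place of $J(0)$.*

*Proof:* Normalize $\varphi$ to touch $J$ at $w_0$.

(i) Fix $c>0$ and $X_0\in K(w_0)$. For a short time, stopped near $w_0$, consume $c$ and hold the feasible portfolio $\min\{1,W/w_0\}X_0$. Apply Itô's formula, let the time tend to zero, and maximize over $c$ and $X_0$.

(ii) Suppose the inequality fails, and add $(w-w_0)^4$ to $\varphi$. Since $G$ is continuous, there are a neighborhood of $w_0$ in $[0,\infty)$ and an $\varepsilon>0$ such that, in this neighborhood, $\varphi\ge J$ and
$$\beta\varphi\ge\tilde u(\varphi')+\varphi'G(w,-\varphi''/\varphi')+\varepsilon,$$
while $\varphi\ge J+\varepsilon$ on its relative boundary.

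Stop any plan of finite utility on exit or at time 1. The stochastic integral in Itô's formula is bounded below by an integrable variable, so it is a supermartingale. It follows that $J(w)\le\varphi(w)-\varepsilon e^{-\beta}$ for $w>0$ in the neighborhood. Letting $w\to w_0$ gives a contradiction. ■

Put $f(w)=G(w,\infty)$ and $M(w)=G(w,0+)=\sup_{K(w)}m(w,\cdot)$. If $\eta=0$, then $f=m(\cdot,0)$, which is locally Lipschitz. Otherwise $f\equiv-\infty$ on $(0,\infty)$.

*Step 1: $J$ is $C^1$.* Suppose $J$ has one-sided derivatives $p_+<p_-$ at $w_0$. Lemma A.1(ii) applies with any $P\in(p_+,p_-)$ and any $\alpha>0$, so
$$\beta J(w_0)\le\tilde u(P)+Pf(w_0).$$
This forces $\eta=0$. Apply Lemma A.1(i) at nearby points of twice differentiability and pass to the limit. We get $\beta J(w_0)\ge\tilde u(p_\pm)+p_\pm f(w_0)$, which contradicts the strict convexity of $\tilde u$.

For the rest of this appendix, define the continuous functions
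$$p=J',\qquad c=(u')^{-1}(p),\qquad z=-\log p,\qquad g=\frac{\beta J-\tilde u(p)}p.$$
Both $c$ and $z$ are non-decreasing, and as measures
$$dg=\beta\,dw+(g-c)\,dz.\tag{A.1}$$
Lemma A.1(i) gives $g\ge f$.

If $p(0+)<\infty$, apply Lemma A.1(ii) at zero with $P>p(0+)$. Let $\alpha\to\infty$ and then $P\downarrow p(0+)$. By (2.4), $g(0+)\le y$.

*Step 2: $g>f$.* We may assume $\eta=0$. Let $h=g-f$, and suppose $h(w_0)=0$.

Take the portfolio supplied by (A3) at $w_0$, and scale it by a small multiple of $1/(1+\alpha)$. This gives $G(w,\alpha)-f(w)\ge\varepsilon/(1+\alpha)$ for some $\varepsilon>0$, all $\alpha>0$ and all $w$ near $w_0$. By Lemma A.1(i), $h\ge\varepsilon/(1+z')$ almost everywhere there. Shrinking the neighborhood so that $h\le\varepsilon/2$, we obtain
$$dw\le(2/\varepsilon)\,h\,dz.\tag{A.2}$$

By (A.1), $dh=(\beta-f')\,dw+(h+f-c)\,dz$. Suppose $c(w_0)\ge f(w_0)$. Using (A.2) and the Lipschitz property of $f$, we find for $w$ slightly above $w_0$ that
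$$h(w)\le\text{const}\int_{w_0}^wh\,dz+\int_{w_0}^w\big(f(w_0)-c\big)dz\le\text{const}\int_{w_0}^wh\,dz.$$
Gronwall's lemma gives $h=0$ to the right of $w_0$, which contradicts (A.2). If $c(w_0)<f(w_0)$, the same argument applies to the left of $w_0$.

*Step 3: $J$ is $C^2$.* Let $a(w)=\inf\{\alpha>0:G(w,\alpha)\le g(w)\}$. It is finite by Step 2. It is continuous because $G$ is continuous and strictly decreasing in $\alpha$.

Lemma A.1 and concavity say that $J$ is a viscosity solution of $J''=-a(w)p(w)$. The right side is a continuous function of $w$, so the equation holds classically. In particular, (2.6) holds.

*Step 4: $a>0$.* We have $a(w)=0$ exactly when $g(w)\ge M(w)$. The function $M$ is concave, so it is either finite or identically infinite on $(0,\infty)$. We may assume it is finite.

First, $J$ is not affine on a half-line. If it were, then $g'=\beta$ and $M\le g$ there, so $M(w)\le\beta w+y'$ for all $w\ge0$ and some $y'\ge0$. Every plan would satisfy $\mathbb E\int_0^\infty e^{-\beta t}C_t\,dt\le w+y'/\beta$. Jensen's inequality would give $\beta J(w)\le u(\beta w+y')=o(w)$, which is impossible for a strictly increasing affine function.

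Second, $g\le M$. On a component of $\{g>M\}$, $J$ is affine, so the component is bounded and $g-M$ is convex on it. The limits of $g-M$ at both ends are non-positive. At zero this follows from $g(0+)\le y\le M(0+)$. This is a contradiction.

Finally, suppose $a(w_0)=0$. Then $g$ touches the concave function $M$ from below at $w_0$, with slope $\beta$. Hence, near $w_0$,
$$\psi(w):=g(w_0)+\beta(w-w_0)-g(w)\ \ge\ M(w)-g(w)\ \ge\ v(w,1)\,a(w).$$
By (2.6), $|\psi'|=a|g-c|\le\text{const}\cdot\psi$. Since $\psi(w_0)=0$, both $\psi$ and $a$ vanish near $w_0$. The zero set of $a$ is thus open and closed, and $J$ is affine on $(0,\infty)$, which we have excluded.

So $a>0$, and $g=G(w,a)$ by the definition of $a$. ■

## APPENDIX B: The constrained domain

This appendix proves Proposition 4.2. A dot denotes differentiation in $x=\log(w+L)$. With $c=C^*$, put
$$\Gamma(R)=\max_{\pi\le k}\Big[\mu\pi-\frac{\sigma^2\pi^2}{2R}\Big],\qquad\kappa=\frac{c+rL}{w+L},\qquad\tau=\frac c{A(c)(c+rL)}.$$
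The function $\Gamma$ is $C^1$ and positive, with $0<\Gamma'\le\gamma$. The function $\tau$ is non-decreasing in $x$.

Since $g=rw+(w+L)\Gamma(R)$, $R$ is $C^1$. Equation (2.6) and the relation $c'=ac/A(c)$ become
$$N:=R\,\Gamma'(R)\dot R=\Lambda(R)-\kappa,\qquad\dot\kappa=\kappa\Big(\frac\tau R-1\Big),$$
where $\Lambda(R)=\beta R+(1-R)(r+\Gamma(R))$. Consequently,
$$\dot N=\Lambda'(R)\dot R+\frac\kappa R(R-\tau).\tag{B.1}$$

We first note that $\liminf_{w\downarrow0}R=0$. Otherwise $a$ would be bounded near zero, so that $J'(0+)<\infty$, while $g\ge L\Gamma(R)$ would stay away from zero. This contradicts Theorem 2.1.

Suppose that $N<0$ on a maximal interval $(x_0,x_1)$. By the previous paragraph, $x_0>\log L$. Thus $N(x_0)=0$ and $\dot N(x_0)\le0$, and (B.1) gives $R\le\tau$ at $x_0$. On the interval, $\tau/R$ is therefore greater than one and strictly increasing.

If $x_1<\infty$, then (B.1) gives $\dot N(x_1)<0$, which is impossible. If $x_1=\infty$, then $\kappa\to\infty$ while $R$ stays bounded. Then $\dot R\to-\infty$, which is impossible because $R>0$. Hence $N\ge0$ and $R(0+)=0$.

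Suppose next that $N(x_0)=0$. Then $\dot N(x_0)=0$, so $R=\tau$ at $x_0$. For $x<x_0$ we have $R-\tau\ge R(x)-R(x_0)$. On compact subintervals of $(\log L,x_0]$, (B.1) therefore yields
$$-\dot N\le\text{const}\Big(N+\int_x^{x_0}N\Big).$$
Gronwall's lemma makes $R$ constant to the left of $x_0$, contrary to $R(0+)=0$. So $N>0$ everywhere.

The limit is slack exactly when $R<k\sigma^2/\mu$, which gives the threshold $W^*$. If $W^*=\infty$, then $a\ge\text{const}/(w+L)$, so $c\to\infty$ and $\tau\to1/A(\infty)$. When $A(\infty)<\mu/(k\sigma^2)$, this forces $\kappa\to\infty$ and eventually $N<0$, a contradiction. ■

## APPENDIX C: The case of Epstein–Zin utility

This appendix proves Theorem 5.1. Let $x=\log w$ and $\bar\pi(x)=k(1+Le^{-x})$. Primes now denote derivatives in $x$.

We seek the value in the form $\mathcal V(w)=we^{\varphi(x)}$. Put $E=1+\varphi'$, and define $\alpha$ by
$$E'=E\big[1-\alpha+(A-1)E\big].\tag{C.1}$$
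With $\kappa=C/W$ and $\pi=X/W$, the Bellman equation is
$$\max_{\kappa>0,\ 0\le\pi\le\bar\pi}\Big\{\beta U(\kappa e^{-\varphi})+E\Big(r+\mu\pi-\kappa-\frac\alpha2\sigma^2\pi^2\Big)\Big\}=0.\tag{C.2}$$

For $E>0$, let
$$q(\varphi,E)=\min_{\kappa>0}\Big[\kappa-\frac\beta EU(\kappa e^{-\varphi})\Big].$$
The minimizer is $\kappa=e^\varphi\xi$, where $\xi=(\beta e^{-\varphi}/E)^{1/S}$. Thus $q=e^\varphi\Psi(\xi)$ with $\Psi(\xi)=\xi-\xi^SU(\xi)$. Since $d\Psi/d\xi=-S\xi^{S-1}U(\xi)$, we have $\Psi\le\Psi(1)=1$, and $\Psi$ decreases strictly to $-\infty$ on $[1,\infty)$. Direct calculation gives
$$s:=q-\kappa=-\frac{\beta U(\xi)}E=\frac{q-\beta/E}S,\qquad q_\varphi=\kappa,\qquad q_E=-\frac sE.$$
Along any solution of (C.1) with $E>0$, therefore,
$$q'=(1-E)(As-q)+(\alpha-A)s.\tag{C.3}$$

Equation (C.2) says that $q=r+\max_{0\le\pi\le\bar\pi}(\mu\pi-\alpha\sigma^2\pi^2/2)$. For $q>r$ this is equivalent to $\alpha=\alpha(x,q)$, where
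$$\alpha(x,q)=\begin{cases}\gamma/(q-r)&\text{if }q-r\le\mu\bar\pi/2,\\[2pt] 2(r+\mu\bar\pi-q)/(\sigma^2\bar\pi^2)&\text{otherwise.}\end{cases}$$
This function is locally Lipschitz, decreasing in $q$ and non-increasing in $x$. It is bounded below when $q$ is bounded. The maximizing proportion is
$$\pi^*=\min\{\bar\pi,\ 2(q-r)/\mu\}.\tag{C.4}$$

Let $q^0=r+\mu k-A\sigma^2k^2/2$. By (5.2) there are constants $\varphi^0<\varphi^\infty$ with $q(\varphi^0,1)=q^0$ and $q(\varphi^\infty,1)=q^\infty$. Moreover,
$$\alpha(x,q^\infty)\le A\le\alpha(x,q^0).\tag{C.5}$$

*Lemma C.1: Equation (C.2) has a $C^2$ solution on $\mathbb R$ with $\varphi^0\le\varphi\le\varphi^\infty$ and $E\le1$, and with $E$ and $q-r$ bounded below by positive constants.*

*Proof:* Choose $E_0\in(0,1)$ such that $q(\varphi,E_0)<0$ for $\varphi\in[\varphi^0,\varphi^\infty]$. Choose
$$N>\max\{1,\ A,\ \mu/(k\sigma^2),\ Aq^\infty/\beta\},$$
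and put $q_N=r+\gamma/N$. Then $q_N<q^0$ and $\alpha(x,q_N)=N$.

Consider the truncated equation
$$\varphi''=F(x,\varphi,\varphi'):=\hat E\big[1-\hat\alpha+(A-1)\hat E\big],$$
where $\hat E$ is the projection of $E$ onto $[E_0,1]$ and $\hat\alpha=\alpha(x,\max\{q(\varphi,\hat E),q_N\})$. For $\varphi\in[\varphi^0,\varphi^\infty]$, the function $F$ is continuous and bounded. By (C.5), $F(x,\varphi^0,0)\le0\le F(x,\varphi^\infty,0)$.

Under these conditions, the theorem on lower and upper solutions gives a solution with values in $[\varphi^0,\varphi^\infty]$ on every compact interval (De Coster and Habets (2006)). The Arzelà–Ascoli theorem gives one on $\mathbb R$. It remains to show that the truncations are inactive.

On a component of $\{\varphi'>0\}$, $\varphi''=A-\hat\alpha$ is non-decreasing, so $\varphi'$ is convex. It tends to zero at both ends, including infinite ones, because $\varphi$ and $\varphi''$ are bounded. This is impossible, so $E\le1$.

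Where $\hat\alpha=N$, we have $E'\le-E_0(N-\max\{1,A\})<0$. If $E$ ever reached $E_0$ or below, it would stay there and $\varphi$ would be unbounded. So $E>E_0$.

By the same inequality, any component of $\{q<q_N\}$ is bounded, and $E$ decreases strictly across it. At both endpoints, (C.3) holds with $q=q_N$ and $\alpha=N$. For these values, the right side of (C.3) has derivative $[N\beta/E^2-(A-S)q_N]/S>0$ with respect to $E$. So $q'$ is larger at the left endpoint than at the right one. But $q'\le0$ at the left endpoint and $q'\ge0$ at the right one. Hence $q\ge q_N$. ■

*Lemma C.2: The maximizers in (C.2) define the unique optimal regular plan.*

*Proof:* The maximizers $\pi^*$ and $\kappa^*$ are bounded and locally Lipschitz in $x$, and $\kappa^*$ is bounded away from zero. They define a unique plan, which is regular with utility process $\mathcal V(W_t)$.

Take any regular plan with utility process $V$. The processes $\delta=\log V-\log\mathcal V(W)$ and $\hat Z=E\sigma\pi$ are bounded. Let $-\varepsilon_t\le0$ be the expression in braces in (C.2) along the plan, and let $H=\int_0^\delta e^{(1-A)z}dz$. Itô's formula gives
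$$dH=\lambda H\,dt+e^{(1-A)\delta}\Big[\varepsilon\,dt+(Z-\hat Z)\big(db-(1-A)\hat Z\,dt\big)\Big],$$
where $\lambda H=\beta e^{(1-A)\delta}[U(C/\mathcal V(W))-U(C/V)]$. By regularity, $\lambda$ can be taken between two positive constants.

After a Girsanov change of measure, $e^{-\int_0^t\lambda}H_t$ is a bounded submartingale on every finite horizon. It tends to zero uniformly. Hence $H_0\le0$, that is, $V_0\le\mathcal V(w)$. Equality requires $\varepsilon=0$ almost everywhere, which identifies the plan. ■

Define $x_0$ by $\bar\pi(x_0)=\pi^\infty$. The first inequality in (C.5) is an equality for $x\le x_0$ and is strict for $x>x_0$.

*Lemma C.3: $E<1$ on $(-\infty,x_0]$. As $x\to-\infty$, $E\to1$, $\alpha\to A$ and $q\to q^\infty$.*

*Proof:* Suppose $E=1$ at some $x_1\le x_0$. There $E'=0$, so $\alpha=A$, $q=q^\infty$ and $\varphi=\varphi^\infty$. The function $\psi=\varphi^\infty-\varphi\ge0$ satisfies, locally,
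$$\psi''\le F(x,\varphi^\infty,0)-F(x,\varphi,\varphi')\le\text{const}\,(\psi+|\psi'|).$$
The strong maximum principle gives $\psi\equiv0$. This is impossible because $F(x,\varphi^\infty,0)>0$ for $x>x_0$.

Since $\varphi$ is monotone and bounded and $\varphi''$ is bounded, $E\to1$ and $q$ converges as $x\to-\infty$. Since $\bar\pi\to\infty$, we eventually have $\alpha=\gamma/(q-r)$, so $\alpha$ converges too. The limit of $E'$ must be zero, and (C.1) gives $\alpha\to A$. ■

*Proof of Theorem 5.1:* For $x>x_0$ we have $\pi^*\le\bar\pi<\pi^\infty$. Also $2(q^\infty-r)/\mu=\pi^\infty$, and the limit is slack near $-\infty$. By (C.4), it suffices to determine the sign of $h=q-q^\infty$ for $x\le x_0$.

Suppose first that $q^\infty\le\beta$, which places us in case (i). Let $\xi^\infty$ be the value of $\xi$ at $(\varphi^\infty,1)$. There $s\le0$, so $\xi^\infty\ge1$. For $x\le x_0$ we have $Ee^\varphi<e^{\varphi^\infty}$, so $\xi>\xi^\infty$. Since $\Psi(\xi^\infty)>0$,
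$$q=e^\varphi\Psi(\xi)<e^\varphi\Psi(\xi^\infty)\le q^\infty,$$
as required.

Suppose now that $q^\infty>\beta$, and put
$$D=\frac{(A-S)q^\infty-A\beta/E}{S}.$$
Near $-\infty$ we have $\alpha-A=-\alpha Ah/\gamma$, and (C.3) becomes
$$h'=(1-E)D-\nu h,\qquad\nu=\frac{\alpha As}\gamma-\frac{(1-E)(A-S)}S.$$
By Lemma C.3, $\nu\to A^2(q^\infty-\beta)/(\gamma S)>0$. Since $h$ is bounded,
$$h(x)=\int_{-\infty}^x\big(1-E(z)\big)D(z)\exp\Big(-\int_z^x\nu\Big)dz\tag{C.6}$$
for $x$ near $-\infty$.

If $A\beta<(A-S)q^\infty$, then $D>0$ near $-\infty$. By (C.6), $h>0$ there, which proves (ii).

If $A\beta\ge(A-S)q^\infty$, then $D<0$ on $(-\infty,x_0]$. By (C.6), $h<0$ near $-\infty$. At a first zero $x_1\le x_0$ of $h$ we would have $\alpha=A$, and (C.3) would give $h'=(1-E)D<0$, which is impossible. Thus $h<0$ on $(-\infty,x_0]$, which proves (i). ■
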